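# On the Least Jagged Diagonal Storage of Hessians and Induced Tensors on Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gundersen and Steihaug implement an inexact Super Halley method with a jagged data structure, which keeps each nonzero diagonal of the Hessian and of the induced tensor at its true length. We ask how small this structure becomes when the $n$ variables are numbered in the best way. We construct a numbering with $O(n)$ storage for both derivatives whenever the graph of the Hessian is planar with bounded degree. The same holds for shape-regular meshes in any fixed dimension, with a bounded number of variables per element and arbitrary grading. The rectangular diagonal format cannot achieve this even for binary trees. We also prove a lower bound valid for all numberings, and use it to exhibit a three-dimensional anisotropic mesh of bounded degree whose least storage has exact order $n\log n$. The constants in the linear bound are large.

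*Keywords:* Super Halley method, Compressed diagonal storage, Induced sparsity, Reordering, Lower bounds

*2020 MSC:* 65F50, 90C06, 05C78

## 1. Introduction

Third order methods for the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

work with the Hessian $H=\nabla^2f(x)$ and the tensor $T=\nabla^3f(x)$. In the inexact Super Halley method of Gundersen and Steihaug [1], the main operations are the product $Hs$ and the contraction $(sT)_{ij}=\sum_kT_{ijk}s_k$. Both are carried out diagonal by diagonal.

Let $G=(V,E)$ be the graph of the sparsity pattern of $H$. A *numbering* is a bijection $\pi:V\to\{0,\dots,n-1\}$. The diagonals of the Hessian and of the induced tensor are

$$I=\{0\}\cup\{|\pi(u)-\pi(v)|:uv\in E\},\qquad \mathbb I=\{(i,j): i,\ j,\ i-j\in I\}.$$

Rectangular compressed diagonal storage uses $n|I|$ numbers for $H$. The jagged format of [1] uses

$$S_H=\sum_{i\in I}(n-i),\qquad S_T=\sum_{(i,j)\in\mathbb I}(n-i) \tag{2}$$

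numbers for $H$ and $T$, counting the zeros on stored diagonals. The two operations take at most $4S_H$ and $6S_T$ arithmetic operations. By [1, Theorem 8.1], all these quantities are $O(n)$ when the element functions of $f$ depend on translates of one fixed stencil. We study how far beyond stencils this efficiency extends.

Earlier work on reordering concerns the *number* of diagonals. Heinrich and Hell [2] introduced the least number of edge differences as the bandsize, and showed that it has order $\log n$ for complete binary trees; see also Erdős, Hell and Winkler [3]. The rectangular format therefore needs $\Omega(n\log n)$ storage for these trees. Mutluergil et al. [4] give heuristics for reducing the number of cyclic diagonals. Alon et al. [5, 6] bound the number of distinct sums along the edges of sparse graphs.

The quantity $S_H-n$ is the number of edges of a Toeplitz graph containing $G$. Bhatt et al. [7] and Capalbo [8] constructed graphs with $O(n)$ edges that contain all bounded-degree trees and all bounded-degree planar graphs, respectively. Those graphs are not required to be Toeplitz, so they do not bound (2). We know of no earlier study of the minimum of (2).

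Theorem 2.2 shows that linear storage is attainable for bounded-degree planar graphs and shape-regular meshes, using only a permutation of the variables. The proof occupies Sections 3 and 4. Section 5 gives a general lower bound, and Section 6 uses it to show that shape regularity cannot be dropped in three dimensions. The results are asymptotic, and we do not claim that the construction is practical.

Several ingredients are borrowed. The use of a hierarchy of separators follows [7]. Miller and Pritikin [9] number even and odd layers separately for a different objective. The Lipschitz coordinates in Section 4.2 are in the spirit of Krauthgamer and Lee [10] and Assouad [11]. The passage from small discrepancy to bounded displacement is due to Laczkovich [12], and we use flows as Marks and Unger [13] do.

## 2. Jagged Storage after Renumbering

### 2.1. The Induced Tensor

It is enough to control the storage of the Hessian.

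**Lemma 2.1.** *Every numbering satisfies $n\le S_H\le S_T\le 4S_H^2/n$.*

**Proof.** The first two inequalities hold because $0\in I$ and $(i,0)\in\mathbb I$ for $i\in I$. At most $2S_H/n$ elements of $I$ are at most $n/2$. If $(i,j)\in\mathbb I$, then $j$ or $i-j$ is such an element. Hence each $i$ occurs in at most $4S_H/n$ pairs $(i,j)$. □

Diagonals near the corner of the matrix are short, and one can afford many of them. Consider the complete binary tree with $n=2^{h+1}-1$ vertices. Let the children of vertex $j$ of depth $k$ be the vertices $j$ and $j+2^k$ of depth $k+1$. Give each depth a block of consecutive numbers, increasing with $j$. Place the blocks of depths $0,2,4,\dots$ inwards from the left end, and those of depths $1,3,5,\dots$ inwards from the right end.

The edges between depths $k$ and $k+1$ then lie on two diagonals of length less than $2^{k+2}$. Thus $S_H<5n$, although every numbering has $\Omega(\log n)$ diagonals.

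### 2.2. Mesh Structured Hessian Matrices

Let $\alpha\ge2$ and $d\ge2$. We call $G$ an *$(\alpha,d)$-mesh* if there are balls in $\mathbb R^d$ with centres $p_v$, radii $r_v>0$ and disjoint interiors such that

$$|p_u-p_v|\le\alpha\min\{r_u,r_v\}\qquad\text{for all }uv\in E. \tag{3}$$

There is no restriction on the ratio of the largest radius to the smallest. The definition covers two standard classes.

- *Shape-regular meshes.* Let $f$ be a sum of element functions, each of a bounded number of variables. Assume that the elements have disjoint interiors and that each contains a ball of radius comparable to its diameter. Assume also that elements sharing a variable intersect and have comparable diameters. Placing the ball of each variable inside one of its elements gives (3).
- *Planar graphs of maximum degree $\Delta$.* Add vertices and edges to obtain a triangulation of degree $O(\Delta)$ in which the original vertices are interior. By the circle packing theorem it is the tangency graph of discs with disjoint interiors. By the ring lemma [14], the ratio of the radii of tangent interior discs is bounded in terms of the degree; compare [15]. Hence (3) holds with $d=2$ and $\alpha=\alpha(\Delta)$.

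**Theorem 2.2.** *For all $\alpha$ and $d$ there is a constant $C(\alpha,d)$ such that every $(\alpha,d)$-mesh with $n$ vertices has a numbering with*

$$S_H\le S_T\le C(\alpha,d)\,n.$$

The order $n$ is optimal by Lemma 2.1. The degree bound for planar graphs cannot simply be omitted. For a star, $I$ always contains $0,\dots,\lfloor n/2\rfloor$, so $S_H\ge n^2/4$.

In the proof, each vertex gets a height, and vertices of large height go near the left or right end according to parity. Unlike in the tree, edges may now join vertices of equal height. These edges lie on long diagonals, so all heights together may use only a bounded number of diagonals for them. We make this possible by choosing heights whose level sets are locally almost ungraded.

## 3. A Height Function for the Variables

Fix an $(\alpha,d)$-mesh and positive integers $a,K,L$, to be specified in Section 4. Constants $c,c_0,c_1$ depend only on $\alpha$ and $d$. Constants $C$ may also depend on $a$ and $K$, but not on $n$ or $L$. The values of $c$ and $C$ may change from line to line.

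The *level* of $v$ is $\ell_v=\lfloor\log_\alpha r_v\rfloor$. Since $r_u+r_v\le|p_u-p_v|$, every edge satisfies

$$|\ell_u-\ell_v|\le1,\qquad |p_u-p_v|\le\alpha^{\ell_u+2}. \tag{4}$$

A cube of side $\alpha^\ell$ contains at most $c_0$ centres of level $\ell$.

By the separator theorem for overlap graphs of Miller, Teng, Thurston and Vavasis [16], an $(\alpha,d)$-mesh with $k$ vertices has a set of at most $ck^{1-1/d}$ vertices whose removal leaves components of size at most $k(d+1)/(d+2)$. Apply this repeatedly to the components larger than $m$. Splitting a component of size $k$ costs $ck^{-1/d}$ per vertex, and these costs grow geometrically. Thus removing at most $cnm^{-1/d}$ vertices leaves components of size at most $m$.

### 3.1. Heights

For a vertex $w$ and an integer $h\ge1$, let

$$\tau_{h,w}(v)=h-\tfrac14|\ell_v-\ell_w|-\alpha^{-\ell_w-6h-4}|p_v-p_w|.$$

If this is positive, then $|\ell_v-\ell_w|<4h$ and $|p_v-p_w|<h\alpha^{\ell_v+10h+4}$. Counting level by level shows that $\tau_{h,w}$ is positive at no more than $2^{c_1h}$ vertices, for some integer $c_1$. Put

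$$b=d(a+c_1),\qquad D=8(K+1).$$

For $1\le h\le L$, choose a set $Z_h$ of at most $cn2^{-(a+c_1)h}$ vertices whose removal leaves components of size at most $2^{bh}$. Let $\tau(v)$ be the maximum of $0$ and all $\tau_{h,w}(v)$ with $1\le h\le L$ and $w\in Z_h$. The *height* of $v$ is

$$F(v)=\big\lfloor\tau(v)+\tfrac12\operatorname{dist}(\ell_v,D\mathbb Z)\big\rfloor .$$

Let $G_t$ be the subgraph induced by the heights at most $t$. Let $X_{t,k}$ be the subgraph induced by the heights $t,\dots,t+k-1$.

**Lemma 3.1.** *The heights have the following properties.*

1. *They lie in $[0,L+D/4]$ and differ by at most one along an edge.*
2. *At most $Cn2^{-at}$ vertices have height at least $t$.*
3. *For $t<L$, each component of $G_t$ has at most $2^{b(t+1)}$ vertices.*
4. *If $t\ge C$ and $1\le k\le K$, then along any path in $X_{t,k}$ with at most $2^t$ edges, the levels differ by less than $8(k+1)$.*

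**Proof.** Suppose that $\tau(u)=\tau_{h,w}(u)>0$. Then $h\ge\tau(u)$ and $\ell_u\le\ell_w+4h$. Since $\tau(v)\ge\tau_{h,w}(v)$, we obtain for every $v$

$$\tau(u)-\tau(v)\le\tfrac14|\ell_u-\ell_v|+4^{-\tau(u)}\alpha^{-\ell_u-4}|p_u-p_v|. \tag{5}$$

This also holds when $\tau(u)=0$. On an edge the right side is at most $1/2$ by (4), and part 1 follows.

If $F(v)\ge t>D/4$, then $\tau_{h,w}(v)>0$ for some $h\ge t-D/4$ and $w\in Z_h$. Summing $|Z_h|2^{c_1h}$ over these $h$ proves part 2, which is trivial for smaller $t$. Part 3 holds because the vertices of $Z_{t+1}$ have height at least $t+1$.

Suppose that part 4 fails. Then the levels on some subpath fill an integer interval of length exactly $8(k+1)\le D$. This interval has a subinterval of length $4(k+1)$, with integer ends, on which $\operatorname{dist}(\cdot,D\mathbb Z)$ is monotone. Let $u$ and $v$ be vertices of the subpath whose levels are its ends, with $\ell_u$ nearer to $D\mathbb Z$. Both vertices lie in $X_{t,k}$, so

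$$\tau(u)-\tau(v)>2(k+1)-k=k+2.$$

On the other hand, $\tau(u)\ge t-D/4$ and $|p_u-p_v|\le2^t\alpha^{\ell_u+D+2}$. Hence (5) gives $\tau(u)-\tau(v)\le k+1+C2^{-t}$, a contradiction for large $t$. □

### 3.2. Patches

Put $q_t=2^{t-D}$, and let $t>D$ be large enough for Lemma 3.1(4). For each level $\ell$, tile $\mathbb R^d$ by the standard grid of half-open cubes of side $q_t\alpha^\ell$. The vertices of $X_{t,k}$ of level $\ell$ with centres in one such cube, if there are any, form a *patch*. A patch has at most $c_0q_t^d$ vertices.

Distances will be measured inside $X_{t,k}$. If $u$ and $v$ are at distance $\delta\le q_t$, then Lemma 3.1(4) and (4) give

$$|\ell_u-\ell_v|<8(k+1),\qquad |p_u-p_v|\le\delta\,\alpha^{\ell_u+8k+10}. \tag{6}$$

Consequently each patch is within distance $q_t$ of at most $\chi_k$ patches, itself included, where the integer $\chi_k$ depends only on $\alpha$, $d$ and $k$. In particular, $\chi_1$ does not depend on $a$ or $K$.

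## 4. The Numbering

Choose the parameters in the following order, recalling that $b$ is determined by $a$:

$$M=(3d+2)\chi_1,\qquad A=M+2,\qquad a=M+2A+1,\qquad K=b+1,$$

$$N=K+M+A+1,\qquad B=A+N=K+a,\qquad \rho_0=c_0\chi_1D.$$

Let $L$ be the integer for which $\rho=n2^{-BL}$ lies in $[\rho_0,2^B\rho_0)$. Finally, let $t_0$ be a sufficiently large integer depending only on $\alpha$ and $d$. The constants $C$ do not depend on $t_0$. We may assume $L>t_0$, since otherwise $n$ is bounded and any numbering will do. A vertex is *upper* if its height is at least $t_0$, and *lower* otherwise.

We first place the vertices in the grid

$$\Gamma=\{0,\dots,2^{AL}-1\}\times\{0,\dots,2^L-1\}^N,$$

whose points $(y,z)$ we call *cells*. A *box of order $s$* is a product of dyadic intervals in $\Gamma$ of lengths $2^{As},2^s,\dots,2^s$. It has $2^{Bs}$ cells.

### 4.1. Boxes

Let $n_t$ be the number of vertices of height $t$.

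**Lemma 4.1.** *Each vertex $v$ can be given nested boxes $\beta_s(v)$ of order $s$, for $\min\{F(v),L\}\le s\le L$, so that $\beta_s$ is constant on each component of $G_s$. Moreover, if $\beta$ has order $s\ge\min\{t,L\}$, the number $n_t(\beta)$ of vertices of height $t$ with $\beta_s(v)=\beta$ satisfies*

$$|n_t(\beta)-2^{B(s-L)}n_t|\le C(s+1)2^{bs}. \tag{7}$$

**Proof.** Put $\beta_L(v)=\Gamma$ and proceed downwards. Fix a box $\beta$ of order $s+1$, and consider the components of $G_s$ on which $\beta_{s+1}=\beta$. Distribute them fractionally among the $2^B$ subboxes of order $s$, so that each subbox receives mass $2^{-B}n_t(\beta)$ of height $t$ for every $t\le s$. Equal splitting shows that this is feasible.

The nonnegative unknowns satisfy one equation per component and $2^B(s+1)$ further equations. A basic feasible solution therefore splits at most $2^B(s+1)$ components. Assign each split component to an arbitrary subbox. By Lemma 3.1(3), the new error is at most $2^B(s+1)2^{b(s+1)}$. The error inherited from $\beta$ is divided by $2^B\ge2^{b+2}$, so (7) follows by induction. □

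The smallest box given to $v$ is its *home box*. Adjacent vertices of equal height have the same home box. For any other adjacent pair, the home boxes are nested and their orders differ by at most one. By (7) and Lemma 3.1(2), at most $C2^{Kt}$ vertices of height $t$ share a home box.

### 4.2. Coordinates inside a Box

An upper vertex of height $t$ will receive $K$ digits $e_{t-K+1},\dots,e_t$. The digit $e_j$ is a function on $X_{j,K}$, so consecutive heights have $K-1$ digit functions in common. A *class* is the set of upper vertices with a given height, home box and list of digits.

**Lemma 4.2.** *There are functions $e_j:X_{j,K}\to\{0,\dots,q_j-1\}$, for $j>t_0-K$, that change by at most $C$ along each edge of $X_{j,K}$ and for which each class of height $t$ has at most $Cq_t^{d+1}$ vertices.*

**Proof.** We choose the functions in increasing order of $j$. At each stage, define provisional classes using the digits already chosen. Write $q=q_j$. It suffices to choose $e_j$ so that it splits each provisional class $U$ in $X_{j,K}$ into parts of size at most

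$$2|U|/q+Cq^{d+1}. \tag{8}$$

Indeed, a class of height $t$ starts with at most $C2^{Kt}$ vertices. It is split $K$ times, each time with $q$ within a constant factor of $2^t$.

Partition $X_{j,K}$ according to $\beta_s$, where $s=\min\{j+K,L\}$. No edge or provisional class meets two parts, so each part $X'$ can be treated separately. By (7), $|X'|\le Cq^B$.

For the patches $P$ of $X_{j,K}$, take independent variables $\xi_P$ uniform on $[0,1)$. Write $\|\cdot\|$ for the distance to the nearest integer. For $v\in X'$, put

$$e_j(v)=\Big\lfloor 2q\,\Big\|\sum_P\max\{0,\,1-\operatorname{dist}(v,P)/q\}\,\xi_P\Big\|\Big\rfloor .$$

At most $\chi_K$ terms are nonzero, so $e_j$ changes by at most $4\chi_K+1$ along an edge. The patch containing $v$ has coefficient one, so $e_j(v)$ is uniform on $\{0,\dots,q-1\}$.

Each $\xi_P$ affects at most $Cq^d$ vertices. We can therefore colour $X'$ with $Cq^d$ colours so that vertices of one colour depend on disjoint sets of variables. Fix a provisional class, a colour and a value of $e_j$. The number $Y$ of vertices with these three attributes is binomial, say with mean $\mu$, and

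$$\Pr(Y\ge2\mu+q)\le 2^{-2\mu-q}\,\mathbb E\,2^Y\le2^{-2\mu-q}e^{\mu}\le2^{-q}.$$

There are at most $q|X'|\le Cq^{B+1}$ nontrivial events of this kind. For large $t_0$, some outcome avoids them all. Summing over the colours gives (8). □

The remaining ties can be broken, up to bounded multiplicity, by a number of coordinates that does not depend on $K$.

**Lemma 4.3.** *For $t\ge t_0$ there is a map $\omega:X_{t,1}\to\{0,\dots,q_t-1\}^M$ that changes by at most $c$ in each coordinate along an edge of $X_{t,1}$, and takes each value at most $c_0\chi_1$ times on a class.*

**Proof.** Write $q=q_t$. Say that two patches of $X_{t,1}$ conflict if they meet a common class. A patch conflicts with at most $Cq^{2d+1}<q^{2d+2}$ others. We can thus give the patches names in $\{0,\dots,q-1\}^{2d+2}$ so that conflicting patches have different names. The *code* of $v$ is the name of its patch followed by the $d$ coordinates of $\lfloor\alpha^{-\ell_v}p_v\rfloor\bmod q$.

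Divide the patches into $\chi_1$ families so that distinct patches in one family are at distance greater than $q$. On the union of a family, each coordinate $\phi$ of the code is $c$-Lipschitz for some integer $c$. This is trivial for pairs at distance greater than $q$. Any other pair lies in one patch, and (6) applies.

Extend $\phi$ from the family to $X_{t,1}$ by

$$u\mapsto\min\Big\{q-1,\ \min_v\big(\phi(v)+c\operatorname{dist}(u,v)\big)\Big\},$$

where $v$ runs over the vertices of the family. Let $\omega$ list these $(3d+2)\chi_1=M$ functions, each of which is $c$-Lipschitz.

Vertices with the same class, family and value of $\omega$ have the same code. They therefore lie in the same patch, of level $\ell$ say, and in the same cube of side $\alpha^\ell$. There are at most $c_0$ of them. □

### 4.3. The Cells of the Upper Vertices

Put $Q=2^{AL}$. Niederreiter [17] proved that for every power of two $Q\ge2$ there is an odd $\kappa<Q$ such that all partial quotients of $\kappa/Q$ are at most $3$. Let $\theta(y)=(\kappa y\bmod Q)/Q$. We need two standard consequences.

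- (a) If $Q$ does not divide $y$, then $\|\theta(y)\|\ge1/(5|y|)$.
- (b) If $12\le Y\le Q$, then every closed arc of length $12/Y$ in $\mathbb R/\mathbb Z$ contains $\theta(y)$ for some $y$ among any $Y$ consecutive integers.

To see these, note that consecutive convergent denominators satisfy $Q''\le4Q'$. If $Q'\le|y|<Q''$, the best approximation property gives $\|\theta(y)\|\ge1/(Q'+Q'')$. This proves (a), which is trivial for $|y|>Q$. For (b), take a convergent denominator $Q'\in[Y/4,Y]$. The values of $\theta$ at $Q'$ consecutive integers lie within $1/Q'$ of $Q'$ equally spaced points, one for each point.

For a box $\beta$ of order $s\ge t_0$, use (b) to choose $y^+$ and $y^-$ in its first side with

$$\theta(y^+),\ 1-\theta(y^-)\in[12\cdot2^{-As},\,24\cdot2^{-As}]. \tag{9}$$

Let $v$ be an upper vertex of height $t$ with home box $\beta$. Its cell has $y=y^+$ if $t$ is even and $y=y^-$ if $t$ is odd. Its vector $z$ is the $z$-part of the lowest corner of $\beta$ plus the vector consisting of

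- the $K$ digits of $v$, with $e_j(v)$ in position $1+(j\bmod K)$,
- the $M$ coordinates of $\omega(v)$,
- $A+1$ zeros.

This cell lies in $\beta$, because $q_t\le2^{\min\{t,L\}}$.

The intervals in (9) are disjoint for different $s$ and lie below $1/2$. A cell therefore determines the order of the home box of any upper vertex in it, and hence the box itself. It leaves at most $D$ possibilities for the height. Given the height, it determines the class and the value of $\omega$. By Lemma 4.3, *no cell contains more than $\rho_0$ upper vertices.*

### 4.4. Completing the Permutation

Call the boxes of order $t_0$ *blocks*. The lower vertices will fill the space left by the upper ones.

**Lemma 4.4.** *There are a numbering $\pi$ and cells $(y_v,z_v)$ such that*

$$\Big|\pi(v)-n\theta(y_v)-\rho\sum_{i=1}^N z_{v,i}\,2^{(i-1)L}\Big|\le\rho . \tag{10}$$

*For an upper vertex the cell is the one given in Section 4.3. For a lower vertex it lies in $\beta_{t_0}(v)$ or in an adjacent block.*

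**Proof.** Put each upper vertex in its cell and each lower vertex in the block $\beta_{t_0}(v)$. Let $m(\beta)$ be the number of vertices now in a box $\beta$ of order $s\ge t_0$. We claim that

$$|m(\beta)-\rho2^{Bs}|\le C2^{(B-A-1)s}. \tag{11}$$

For $s=L$ the left side is zero. Let $s<L$. By (7) and Lemma 3.1(2), the contribution of the heights at most $s$ differs from $\rho2^{Bs}$ by at most

$$C2^{(B-a)s}+C(s+1)^22^{bs}\le C2^{(B-a)s}.$$

A vertex of greater height has its last $A+1$ coordinates divisible by $2^s$. There are $2^{(B-A-1)s}$ such cells in $\beta$, each with at most $\rho_0$ upper vertices. This proves (11). The same estimates show that each block has at least $\rho2^{Bt_0}-C2^{(B-a)t_0}$ lower vertices.

We next equalize the blocks. On a rectangular grid with sides at most $\lambda$, a function with sum zero and modulus at most $\mu$ is the net outflow of a flow of size at most $2\lambda\mu$ on each grid edge. To obtain this flow, average the function in each coordinate direction in turn, and take partial sums of the changes along the grid lines.

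The excess of a block $\beta$ is $m(\beta)-\rho2^{Bt_0}$. Let $\sigma_s$ be the function on blocks obtained by averaging the excess over each box of order $s$. Then $\sigma_L=0$, and (11) gives $|\sigma_s|\le C2^{Bt_0-(A+1)s}$.

The function $\sigma_s-\sigma_{s+1}$ has sum zero on each box of order $s+1$, and such a box has at most $2^{A(s+1)}$ blocks on a side. Adding the corresponding flows, we see that the excess $\sigma_{t_0}$ is the net outflow of a flow between adjacent blocks of size at most

$$\sum_{s\ge t_0}C2^{Bt_0-s}\le C2^{(B-1)t_0}.$$

For large $t_0$, the lower vertices of a block suffice to supply all its outgoing flows, of which there are at most $2(N+1)$. Move fractions of these vertices accordingly, each fraction at most once. Every block then holds mass $\rho2^{Bt_0}$. No cell has more than $\rho$ upper vertices, so the lower mass can be spread inside each block to give every cell mass exactly $\rho$.

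Since $\kappa$ is odd,

$$\iota(y,z)=(\kappa y\bmod Q)\,2^{NL}+\sum_{i=1}^Nz_i2^{(i-1)L}$$

is a bijection from $\Gamma$ to $\{0,\dots,2^{BL}-1\}$. Spread the contents of each cell uniformly over $[\rho\iota,\rho\iota+\rho)$. Every vertex has mass one, and every interval $[k,k+1)$ with $0\le k<n$ receives mass one. The resulting matrix is doubly stochastic, so by Birkhoff's theorem its support contains a permutation $\pi$.

Let $(y_v,z_v)$ be a cell through which $v$ contributes to $[\pi(v),\pi(v)+1)$. Then (10) follows from $\rho Q2^{NL}=n$. □

### 4.5. Counting the Diagonals

**Proof of Theorem 2.2.** Take the numbering of Lemma 4.4. By (10), the residue of $y_u-y_v$ modulo $Q$ and the vector $z_u-z_v$ determine $\pi(u)-\pi(v)$ up to $C$ possibilities. There are three kinds of edges $uv$.

*One end is lower.* Both ends then lie in one component of $G_{t_0}$, so their cells lie in the block $\beta_{t_0}(u)=\beta_{t_0}(v)$ or next to it. These edges use a number of diagonals bounded in terms of $\alpha$ and $d$.

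*The ends are upper and have equal height.* Then $y_u=y_v$, and all coordinates of $z_u-z_v$ are at most $C$ in modulus by Lemmas 4.2 and 4.3. These edges use at most $C$ diagonals for all heights together.

*The ends have heights $t\ge t_0$ and $t+1$.* Put $Y=2^{A\min\{t,L\}}$. Both cells lie in the larger home box, so $|y_u-y_v|<2^AY$. By (9), $\|\theta(y_u-y_v)\|\le48/Y$. By (a), two such differences that are distinct modulo $Q$ have $\theta$-values at least $1/(10\cdot2^AY)$ apart on the circle. Hence $y_u-y_v$ has at most $C$ possible residues.

The corners of the two home boxes differ in their $z$-parts by one of at most $2^N$ vectors. The $K-1$ common digits differ by at most $C$, and the zeros agree. Only one digit position and the $M$ coordinates of $\omega$ are unrestricted. For a given $t$, these edges therefore use at most $C2^{(M+1)t}$ diagonals.

By (9) and (10), one end is numbered within $Cn/Y$ of $0$ and the other within $Cn/Y$ of $n$. Each of these diagonals thus has length at most $Cn/Y\le Cn2^{-At}$, where we used $t\le L+D/4$. Since $A=M+2$,

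$$S_H\le O(n)+Cn\sum_{t\ge t_0}2^{(M+1-A)t}=O(n).$$

Lemma 2.1 gives the same order for $S_T$. □

## 5. A Lower Bound for All Numberings

The end of a path is determined by its start and the net number of steps it takes on each diagonal. Counts of this kind bound the number of distinct sums or differences from below; see for instance [5]. The tree in Section 2.1 shows that such a bound does not force superlinear jagged storage. We therefore weight each diagonal by its rank in $I$, which leads to a count of integer partitions.

**Theorem 5.1.** *Let $G$ have maximum degree at most $\Delta$, let $R\ge2$, and let $\mathcal P$ be a nonempty family of paths in $G$. Suppose that each vertex that starts a path of $\mathcal P$ starts exactly $R$ of them, with distinct end vertices. Suppose also that no edge lies on more than $\gamma|\mathcal P|$ of the paths. Then every numbering satisfies*

$$S_T\ge S_H\ge\frac{\ln^2(R/2)}{20\,\Delta\gamma}.$$

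**Proof.** Let $i_1<i_2<\cdots$ be the positive elements of $I$, and give weight $k$ to the edges on diagonal $i_k$. An edge of weight at least $k$ has an end numbered below $n-i_k$. There are thus at most $\Delta(n-i_k)$ such edges. Summing over $k$ shows that the total weight of all edges is at most $\Delta S_H$.

The average weight of a path in $\mathcal P$ is then at most $\gamma\Delta S_H$. Hence some vertex $u$ starts at least $R/2$ paths of weight at most $W=2\gamma\Delta S_H$. The end of such a path has number $\pi(u)+\sum_km_ki_k$, where the $m_k$ are integers with $\sum_kk|m_k|\le W$.

We count these sequences by the classical generating function estimate for partitions. For every $\lambda>0$ their number is at most

$$e^{\lambda W}\prod_{k\ge1}\frac{1+e^{-\lambda k}}{1-e^{-\lambda k}}
=\exp\Big(\lambda W+\sum_{j\ge1\text{ odd}}\frac{2}{j(e^{\lambda j}-1)}\Big)
\le\exp\Big(\lambda W+\frac5{2\lambda}\Big).$$

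The ends of the paths are distinct. Taking $\lambda=\sqrt{5/(2W)}$ gives $\ln(R/2)\le\sqrt{10W}$, which is the stated bound. □

## 6. An Example

Let $h\ge2$ and cut the unit cube into $h+1$ horizontal layers of equal thickness. Divide layer $i$, for $0\le i\le h$, into the $2^h$ bricks with bases

$$[j2^{-i},(j+1)2^{-i}]\times[k2^{i-h},(k+1)2^{i-h}],\qquad 0\le j<2^i,\quad 0\le k<2^{h-i}.$$

Take one variable per brick, so that $n=(h+1)2^h$, and consider the sparsity pattern of

$$f(x)=\sum_{uv}\phi_{uv}(x_u,x_v), \tag{12}$$

where the sum runs over pairs of bricks whose common boundary has positive area. Each brick has at most eight neighbours, and corresponding sides of neighbouring bricks differ by a factor of at most two. The aspect ratios, however, are unbounded.

**Theorem 6.1.** *For the pattern (12), every numbering has $S_T\ge S_H\ge(h-1)^22^h/84$, and some numbering has $S_H\le(3h+2)n$ and $S_T=O(hn)$. The least values of $S_H$ and $S_T$ are therefore both of order $n\log n$.*

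**Proof.** Deleting edges cannot increase $S_H$, so for the lower bound we keep only the edges between layers. They form the butterfly graph, of maximum degree $4$.

Divide the base of the cube into $4^h$ equal squares. The vertical line through the centre of a square gives a path from layer $0$ to layer $h$. Its first brick records the row of the square and its last brick records the column. Thus each brick of layer $0$ starts $R=2^h$ paths with distinct ends. Two neighbours in consecutive layers share a rectangle of area $2^{-h-1}$, so we may take $\gamma=2^{-h-1}$. Theorem 5.1 gives

$$S_H\ge\frac{(\ln2)^2}{40}(h-1)^22^h\ge\frac{(h-1)^22^h}{84}.$$

For the upper bound we use the reflected binary Gray code. Consecutive integers have codes that differ in one digit, and deleting the last digit of the code of $j$ gives the code of $\lfloor j/2\rfloor$.

To the brick $(i,j,k)$ assign the $h$-digit word formed by the $i$-digit code of $j$ followed by the reversed $(h-i)$-digit code of $k$. Number the brick by $i2^h$ plus the binary value of this word. The words of neighbouring bricks differ in at most one digit, so

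$$I\subseteq\{0,2^h\}\cup\{2^l,\ 2^h-2^l,\ 2^h+2^l:0\le l<h\}.$$

Hence $|I|\le3h+2$.

A tensor diagonal is a solution of $i'+i''=i'''$ in $I$. Each term is $0$ or $2^h$, plus at most one signed power $2^l$ with $l<h$. Apart from the exponents, there are only a bounded number of forms for the equation. In each form the smallest exponent present must occur at least twice, and it then determines the remaining term. Thus $|\mathbb I|=O(h)$ and $S_T=O(hn)$. □

## References

[1] G. Gundersen, T. Steihaug, On diagonally structured problems in unconstrained optimization using an inexact super Halley method, J. Comput. Appl. Math. 236 (2012) 3685–3695.

[2] K. Heinrich, P. Hell, On the problem of bandsize, Graphs Combin. 3 (1987) 279–284.

[3] P. Erdős, P. Hell, P. Winkler, Bandwidth versus bandsize, Ann. Discrete Math. 41 (1989) 117–129.

[4] K. Mutluergil, D. Elbek, K. Kaya, E. Savaş, Diagonal packing for efficient homomorphic sparse matrix-vector multiplication, arXiv:2604.04683 (2026).

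[5] N. Alon, O. Angel, I. Benjamini, E. Lubetzky, Sums and products along sparse graphs, Israel J. Math. 188 (2012) 353–384.

[6] N. Alon, I. Benjamini, G. Zakharov, M. Zhukovskii, Sums along the edges of bounded degree graphs, arXiv:2507.01138 (2025).

[7] S. N. Bhatt, F. R. K. Chung, F. T. Leighton, A. L. Rosenberg, Universal graphs for bounded-degree trees and planar graphs, SIAM J. Discrete Math. 2 (1989) 145–155.

[8] M. Capalbo, Small universal graphs for bounded-degree planar graphs, Combinatorica 22 (2002) 345–359.

[9] Z. Miller, D. Pritikin, On the separation number of a graph, Networks 19 (1989) 651–666.

[10] R. Krauthgamer, J. R. Lee, The intrinsic dimensionality of graphs, Combinatorica 27 (2007) 551–585.

[11] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, Bull. Soc. Math. France 111 (1983) 429–448.

[12] M. Laczkovich, Uniformly spread discrete sets in $\mathbb R^d$, J. London Math. Soc. 46 (1992) 39–57.

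[13] A. S. Marks, S. T. Unger, Borel circle squaring, Ann. of Math. 186 (2017) 581–605.

[14] B. Rodin, D. Sullivan, The convergence of circle packings to the Riemann mapping, J. Differential Geom. 26 (1987) 349–360.

[15] S. Malitz, A. Papakostas, On the angular resolution of planar graphs, SIAM J. Discrete Math. 7 (1994) 172–183.

[16] G. L. Miller, S.-H. Teng, W. Thurston, S. A. Vavasis, Geometric separators for finite-element meshes, SIAM J. Sci. Comput. 19 (1998) 364–386.

[17] H. Niederreiter, Dyadic fractions with small partial quotients, Monatsh. Math. 101 (1986) 309–315.
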